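\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\I}{\mathbf I}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sC}{\mathsf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf Cross-Validation Is Complete for Sparse Blockmodels:\\ Efficient Detection Implies Efficient Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation finds evidence of communities in a network only after a fitting algorithm has located them, whereas a test need not locate anything. In sparse networks, where fitting is believed to be computationally hard, some other fast method might therefore select the model when no fast cross-validation can. We prove that this does not happen. In stochastic blockmodels with bounded expected degree, every polynomial-time rule that consistently chooses between one community and $K$ communities can be converted into a polynomial-time cross-validation procedure on overlapping subnetworks. This procedure is also consistent, and it recovers the communities better than chance. The only statistical cost is an arbitrarily small increase of the signal. The computational thresholds for detection and for weak recovery therefore coincide, and the proof uses no conjecture. We also show that if recovery is hard, then the blockmodel is computationally indistinguishable from an explicit model without communities, and counting short cycles is asymptotically the most powerful polynomial-time test.
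\end{abstract}

\section{Introduction}\label{sec:intro}
Social, biological and technological networks are often summarized by dividing their nodes into communities, and the stochastic blockmodel (SBM, \citealp{holland}) is the basic model for such a division. Before fitting it, one has to decide how many communities there are, and first of all whether there is more than one. Goodness-of-fit tests \citep{lei}, penalized likelihood \citep{wangbickel} and counts of short cycles \citep{mns15} have all been used for this purpose.

Cross-validation is the most flexible of the available tools. \citet{chenlei} split the nodes into folds, and \citet{llz} held out node pairs. \citet{netcrop} proposed \code{NETCROP}, which fits each candidate model on overlapping subnetworks and evaluates it on the remaining node pairs. Their aim was a model selection method that is both general and computationally efficient. Later work includes penalized cross-validation \citep{yang} and cross-validation by data fission \citep{fission}. In all five papers, the guarantees for the number of communities require the degrees to diverge, so that spectral clustering estimates the labels consistently.

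These results leave open whether cross-validation loses anything against other fast methods. The question matters when the degrees are bounded. There, polynomial-time algorithms recover the communities better than chance above the Kesten--Stigum threshold \citep{massoulie,mns18,abbesandon}. In many models, including symmetric ones with five or more communities, both detection and recovery remain statistically possible below this threshold \citep{banks,abbesandon}, but they are conjectured to be computationally hard \citep{decelle}. Cross-validation has to solve the recovery problem. A competing method has to output only one bit.

When computation is unrestricted, \citet{mss} showed that detection and weak recovery have the same threshold. For efficient algorithms, one implication is known: \citet{ding} turned a recovery algorithm into a test by holding out edges, and \citet{li26} develops related reductions. The converse has, to our knowledge, remained open. Lower bounds for efficient tests have instead been derived from low-degree conjectures \citep{hopkinssteurer}, and \citet{moitrawein} used a strengthened conjecture to obtain exact error rates in the spiked Wigner model. Reductions from search to decision are known for planted cliques \citep{hirahara} and random local functions \citep{applebaum}. They use the special structure of cliques or many additional observations, and neither is available at a threshold that is determined up to a factor $1+o(1)$.

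In this paper, we prove the converse. From any test we construct a link predictor whose correlation with the truth is of order at least $n^{-1/2}$, beyond what graph distances explain. We then delete nodes one at a time, each time rewriting the prediction for the deleted node as a prediction for its potential neighbours. Below the Kesten--Stigum threshold, each such \textsl{backward step} shrinks the predictor by a constant factor while essentially preserving its covariance with the truth, unless the step itself exposes the communities. This cannot continue for more than $O(\log n)$ steps. The outcome is an algorithm that finds the communities with probability $n^{-O(1)}$. Running it on many overlapping subnetworks and validating on held-out nodes raises this probability to $1-o(1)$.

It follows that efficient model selection, efficient cross-validation and efficient recovery have one common threshold (Theorem \ref{thm:complete}). In particular, the detection and recovery forms of the Kesten--Stigum conjecture are equivalent. Moreover, hardness of recovery alone determines the exact power envelope of polynomial-time tests (Theorem \ref{thm:power}).

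Several ingredients are borrowed. Turning a test into a predictor goes back to \citet{yao}, and guessing logarithmically many hidden values goes back to \citet{goldreichlevin}. Deleting a node is the cavity method, and our contraction factor is the one that governs robust reconstruction on trees \citep{jansonmossel}. Held-out data are used to check candidate solutions by \citet{hopkinssteurer} and \citet{ding}. We raise the success probability by reverse hypercontractivity \citep{mos}. The new ingredient is the backward step, which applies to an arbitrary algorithm and multiplies its cost only by a constant.

Section \ref{sec:method} describes the cross-validation procedure and the model without communities. Section \ref{sec:construct} converts a test into a fitting algorithm. Section \ref{sec:theory} states the theorems, and Section \ref{sec:discussion} discusses their limitations. All proofs are in the Appendix.

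\section{Methodology}\label{sec:method}
We begin with notation. Networks are undirected and simple, $[n]=\{1,\dots,n\}$, $\I(\cdot)$ is an indicator, and $\dist$ is graph distance. For vectors indexed by $[n]$, let $\langle f,f'\rangle=n^{-1}\sum_u f(u)f'(u)$ and $\|f\|^2=\langle f,f\rangle$.

Fix a probability vector $\pi$ on $[K]$, a number $d>0$, and a symmetric $K\times K$ matrix $\phi$ with $\sum_b\pi_b\phi(a,b)=0$ for every $a$. In $SBM(n,\phi)$, the labels $g_1,\dots,g_n$ are drawn independently from $\pi$. Given the labels, the edges are independent, with
\[
A_{uv}\sim \operatorname{Bernoulli}\big(d\{1+\phi(g_u,g_v)\}/n\big),\qquad u<v .
\]
All communities then have expected degree $d$. This is the case of interest, since otherwise the degrees alone carry information about the labels. We write $\sP$ for this law, $\sQ$ for the one-community law with $\phi=0$, and $G_b=\{u:g_u=b\}$. Define
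\[
(\Phi f)(a)=\sum_b\pi_b\phi(a,b)f(b),\qquad \lambda=\|\Phi\|_{L^2(\pi)\to L^2(\pi)},\qquad \tau=d\lambda^2 .
\]
The Kesten--Stigum threshold is $\tau=1$. A multiplier $\gamma>0$ is \textsl{admissible} if all entries of $1+\gamma\phi$ are positive. For $\gamma>1$, the model $SBM(n,\gamma\phi)$ has the same degree and a stronger signal.

An algorithm is \textsl{efficient} if it is randomized and runs in polynomial time. It may depend on the model parameters. Elementary operations on real numbers and draws of uniform variables count as single steps. A \textsl{test} $T$ is an algorithm with output in $\{0,1\}$. It is \textsl{consistent} if $E_\sQ T\to0$ and $E_\sP T\to1$.

For a set of nodes $S$, define
\[
\bias(S)=n^{-1}\max_b\big|\,|S\cap G_b|-\pi_b|S|\,\big| .
\]
An algorithm \textsl{recovers the communities} if, for some fixed $\eta>0$, it returns a set of bias at least $\eta$ with probability tending to one. This is weak recovery in the sense of \citet{abbesandon}. A \textsl{sampler} is an efficient algorithm that returns such a set with probability at least $n^{-C}$, for some fixed $C$ and all large $n$. For comparison, a random guess succeeds with exponentially small probability. Both notions can be restricted to an infinite set $\cI$ of network sizes.

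\subsection{Cross-Validation on Overlapping Subnetworks}
Algorithm \ref{algo:cv} has a division step, a fitting step and a testing step. The division step holds out a fraction of the nodes. The fitting step runs a sampler on many overlapping subnetworks of the remaining nodes. The testing step counts the neighbours that each held-out node has in each fitted set. These counts are overdispersed, relative to a Poisson law, exactly when the set is biased.

\begin{algorithm}[!ht]
\caption{Cross-Validation on Overlapping Subnetworks}\label{algo:cv}
\textbf{Input} A network $A$ with $N$ nodes, the degree $d$, a number $\gamma>1$, a sampler, and a number of repetitions $R$. Put $\kappa=(1+1/\gamma)/2$ and $n=\lfloor\kappa N\rfloor$.
\begin{enumerate}
\item Choose $\lfloor(1+\kappa)N/2\rfloor$ training nodes at random. The others are test nodes.
\item For $i\in[R]$, draw $n$ distinct training nodes in random order. Form a network on them with independent entries $A'_{uv}\sim\operatorname{Bernoulli}(\alpha A_{uv}+\beta)$, where $\alpha=N/(\gamma n)$ and $\beta=(1-1/\gamma)d/n$. Run the sampler on $A'$ to obtain $\hat S_i$.
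\item Let $J_{iv}$ be the number of neighbours of test node $v$ in $\hat S_i$. With averages over the test nodes, compute
$\operatorname{score}_i=\operatorname{avg}_v J_{iv}(J_{iv}-1)-(\operatorname{avg}_v J_{iv})^2$.
\item Return the set with the largest score. Select the one-community model if and only if this score is at most $N^{-1/4}$.
\end{enumerate}
\end{algorithm}

The constants $\alpha$ and $\beta$ are chosen so that $A\sim SBM(N,\gamma\phi)$ gives $A'\sim SBM(n,\phi)$. As in \code{NETCROP}, the training sets are overlapping subnetworks. No stitching is needed here, because one good fit is enough and the test nodes identify it.

\subsection{A Model without Communities}
A blockmodel differs from $\sQ$ in its numbers of short cycles, even when its labels cannot be estimated. The following model reproduces this effect without labels. Let
\[
c_k=\tr\Phi^{k+1},\qquad k\ge1 .
\]
This is the mean of $\phi(a,b)$ when $a\sim\pi$ and $b$ is reached from $a$ by $k$ steps of the Markov chain with transition probabilities $\pi_b\{1+\phi(a,b)\}$. Hence $1+c_k\ge\min(1+\phi)$. Also, $|c_k|\le K\lambda^{k+1}$.

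For $\ell\le\infty$, put $c^\ell(w,v)=c_k$ if $\dist(w,v)=k$ is finite and at most $\ell$, and put $c^\ell(w,v)=0$ otherwise. The \textsl{closure process} starts from the empty network at time $0$. It joins each nonadjacent pair at rate $d\{1+c^\ell(w,v)\}/n$, with distances measured in the current network. Its law at time $1$ is the \textsl{closure model} $\sC_\ell$. The case $\ell=2$ is a random graph with triadic closure.

We also grow the blockmodel in time. Given the labels, edges arrive at the pair $\{u,v\}$ as a Poisson process of rate $d\{1+\phi(g_u,g_v)\}/n$, and repeated edges are merged. Let $\sP_s$ be the joint law of the labels and the network at time $s\in(0,1]$. The laws $\sP_1$ and $\sP$ are asymptotically equivalent (Lemma \ref{lem:poissonize}).

\section{From Model Selection to Community Detection}\label{sec:construct}
This section builds a sampler from a test, assuming $\tau<1$. A \textsl{predictor} is a randomized algorithm that takes a network and two distinct nodes and returns $M(w,v)\in[-1,1]$. Its random inputs are drawn once and reused in every call.

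\subsection{From a Test to a Predictor}
Given a test $T$, let $Z_s(A)$ be the expected value of $T$ at time $1$ when the closure process is started from $A$ at time $s$. Let $\hat Z_s(A)$ be the average of $n^6$ simulated values. We use the two predictors
\begin{equation}\label{eq:predictors}
M_{s,i}(w,v)=\hat Z_s(A+wv)^i-\hat Z_s(A)^i,\qquad i=1,2,
\end{equation}
where $A+wv$ is $A$ with the edge $\{w,v\}$ inserted.

\subsection{The Backward Step}
Fix $s$ and a predictor $M$, and put $\mu=sd$. We construct node sets $[n]=V_0\supset V_1\supset\cdots$ and rules $h_0,h_1,\dots$. The rule $h_t$ assigns a $K\times K$ matrix $h_t(w,v)$ to every network on $V_t$ and all $w,v\in V_t$. Its entry $h_t(w,v)[b,a]$ is a score for the event $\{g_w=b,\ g_v=a\}$. We start with $h_0(w,v)=M(w,v)\phi$ for $w\ne v$, and $h_0(w,w)=0$.

The rule $h_t$ may use the labels of a random set $\cA_t$ of \textsl{anchor} nodes, with $\cA_0=\emptyset$. These labels will eventually be guessed. For a function $F$ of a multiset $U$ of nodes, write $D_uF(U)=F(U+u)-F(U)$. Algorithm \ref{algo:back} defines $h_{t+1}$ from $h_t$. Its random draws are made once, independently of the data, and are reused in all evaluations of $h_{t+1}$. Any expression involving a node outside the relevant node set is defined to be zero.

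\begin{algorithm}[!ht]
\caption{Backward Step}\label{algo:back}
\textbf{Input} $(V_t,\cA_t,h_t)$ and a constant $L$.
\begin{enumerate}
\item Draw $v_t$ uniformly from $[n]$ and set $V_{t+1}=V_t\setminus\{v_t\}$. Given a network on $V_{t+1}$, let $F_w(U)$ be the value of $h_t(w,v_t)$ after $v_t$ is added and joined to the nodes of $U$. If $v_t\notin V_t$ or $v_t\in\cA_t$, set $F_w\equiv0$.
\item Independently draw $\theta$ uniformly from $[0,1]$, integers $r,j\ge0$ with probabilities $2^{-r-1}$ and $2^{-j-1}$, and nodes $z_1,\dots,z_{r+j}$ uniformly from $[n]$. With $\varrho_{a,\theta}(z)=\mu\{1+\theta\phi(a,g_z)\}\I(z\in V_{t+1})$, put
\begin{align*}
\omega_a&=\frac{(-1)^j2^{r+j+2}}{r!\,j!}\prod_{i=1}^{r+j}\varrho_{a,\theta}(z_i),\\
\hat h(w,u)[b,c]&=\mu\sum_a\pi_a\phi(c,a)\,\omega_a\,D_uF_w(z_1,\dots,z_r)[b,a].
\end{align*}
\item Let $h_{t+1}$ be the average of $L$ independent copies of $\hat h$. Add all their nodes $z_i$ to $\cA_t$ to obtain $\cA_{t+1}$.
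\end{enumerate}
\end{algorithm}

\subsection{The Sampler}
Let $q=(1+\sqrt\tau)/2$ and $t_*=\lceil\log n/\log(1/q)\rceil$. Let $\ell_0$ and $\eta$ be constants. A \textsl{probe} is a vector $f$, indexed by $x\in[n]$, of one of the following forms. The rules are evaluated on the subnetworks induced by the observed network.
\begin{itemize}
\item[(P1)] $f(x)=D_xD_uF_w(z_1,\dots,z_r)[b,a]$, where $F$ belongs to step $t<t_*$, $r\le n$, and $w,u,z_1,\dots,z_r$ are fresh uniform nodes.
\item[(P2)] $f(x)=h_t(x,v_t)[b,a]\,\I(x\ne v_t)$, where $t<t_*$.
\item[(P3)] $f(x)=n^{-1}\sum_{v:\dist(x,v)=k}M(x,v)$ if at most $1/\eta$ nodes lie within distance $\ell_0$ of $x$, and $f(x)=0$ otherwise. Here $1\le k\le\ell_0$.
\end{itemize}
The \textsl{type} of a probe consists of its form and the relevant indices among $t,r,a,b,k$. For large $n$ there are at most $n^2$ types.

\begin{algorithm}[!ht]
\caption{\code{PROBE}}\label{algo:probe}
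\textbf{Input} A network, a time $s$, a predictor $M$, and constants $L,\ell_0,\eta,C_0$.
\begin{enumerate}
\item Make the random draws of $t_*$ backward steps. If there are more than $C_0\log n$ anchors, return the empty set.
\item Guess the labels of the anchors uniformly at random.
\item Choose a type uniformly at random and compute the probe $f$ with the guessed labels.
\item Return a uniformly chosen set among the distinct sets $\{f>y\}$ and $\{f<-y\}$, $y\ge0$.
\end{enumerate}
\end{algorithm}

The \textsl{sampler built from $T$} draws $s\in(0,1]$ and $i\in\{1,2\}$ uniformly, keeps each edge of its input with probability $s$, and runs \code{PROBE} with the predictor $M_{s,i}$.

\subsection{Computation Complexity}
One value of $h_{t+1}$ requires $2L$ values of $h_t$. A probe therefore requires $O(n^2+n(2L)^{t_*})=n^{O(1)}$ values of $M$. The guess in Step 2 is correct with probability at least $K^{-C_0\log n}=n^{-O(1)}$. Both bounds rely on each backward step using only a constant number of calls and, on average, of anchors. The whole construction makes polynomially many calls to $T$ and never inspects its code.

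\section{Theoretical Results}\label{sec:theory}
All results are proved under the following assumption.

\begin{assumption}{(Model assumptions)}\label{assump}
\begin{itemize}
\item $K\ge2$, $\pi$, $d$ and $\phi$ do not depend on $n$, and all $\pi_a$ are positive.
\item The matrix with entries $1+\phi(a,b)$ is nonsingular and has positive entries.
\end{itemize}
\end{assumption}

The communities may have unequal sizes, and they need not be assortative.

\subsection{Theory for Cross-Validation}
The first theorem shows that a polynomially small chance of a good fit is all that cross-validation needs.

\begin{theorem}\label{thm:cv}
Suppose there is a sampler for $SBM(n,\phi)$ along $\cI$, and let $\gamma>1$ be admissible. Run Algorithm \ref{algo:cv} with $R=N^C$ for a sufficiently large integer $C$. Under $SBM(N,\gamma\phi)$, along $\{N:\lfloor\kappa N\rfloor\in\cI\}$, it recovers the communities and rejects the one-community model with probability tending to one. Under $\sQ$, it selects the one-community model with probability tending to one.
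\end{theorem}

\subsection{Theory for Link Prediction}
The next theorem is the main technical result. For a random array $y$, write $\|y\|_2^2=E\,n^{-2}\sum_{w,v}|y(w,v)|^2$, and set $M(w,w)=0$.

\begin{theorem}\label{thm:predict}
Let $\tau<1$. There are constants $L,C_0,C$, depending only on the model, with the following property. For every $\delta>0$ there exist $\ell_0$, $\eta>0$ and $n_0$ such that, for all $n\ge n_0$, $s\in(0,1]$, $\ell_0\le\ell\le\infty$ and all predictors $M$, at least one of the following holds under $\sP_s$.
\begin{enumerate}
\item[(a)] The predictor satisfies
\begin{equation}\label{eq:main}
\Big|E\,\frac1{n^2}\sum_{w\ne v}M(w,v)\big\{\phi(g_w,g_v)-c^\ell(w,v)\big\}\Big|\le\frac{\delta\,\|M\|_2}{\sqrt n}+n^{-9}.
\end{equation}
\item[(b)] \code{PROBE} returns a set of bias at least $\eta^2/8$ with probability at least $n^{-C}$.
\end{enumerate}
\end{theorem}

The array $c^\ell$ has norm of order $n^{-1/2}$. Theorem \ref{thm:predict} thus says that a predictor which improves on graph distance, even at this vanishing scale, already yields a sampler. For comparison, \citet{ding} bound the correlation of efficient predictors by $n^{-0.49}$ under a low-degree conjecture.

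\subsection{Theory for Model Selection}
A network contains about $n$ edges, and $n^{-1/2}$ is the scale at which the errors in predicting them add up to a constant. This gives the following reduction.

\begin{theorem}\label{thm:test}
Let $\tau<1$. For every $\delta>0$ there is an $\ell_0$ such that the following holds for $\ell_0\le\ell\le\infty$. If an efficient test satisfies $|E_\sP T-E_{\sC_\ell}T|\ge\delta$ for all $n\in\cI$, then there is a sampler for $SBM(n,\phi)$ along $\cI$.
\end{theorem}

Our main theorem follows from Theorems \ref{thm:cv} and \ref{thm:test}. It places no restriction on $\tau$.

\begin{theorem}\label{thm:complete}
Suppose that for $SBM(n,\phi)$ there is either an efficient consistent test or an efficient algorithm that recovers the communities. Then, for every admissible $\gamma>1$, an efficient instance of Algorithm \ref{algo:cv} is a consistent test for $SBM(n,\gamma\phi)$ and recovers its communities.
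\end{theorem}

Consider the infimum of the admissible $\gamma$ for which a task can be solved efficiently in $SBM(n,\gamma\phi)$. By Theorem \ref{thm:complete}, this infimum is the same for consistent testing by any method, consistent testing by cross-validation, and recovery.

The last theorem describes what efficient tests can do when recovery is hard. Let $\xi_2,\xi_3,\dots$ be independent Poisson variables with means $\bar\xi_k=d^{k+1}/\{2(k+1)\}$, and put
\[
W_\ell=\prod_{k=2}^{\ell}(1+c_k)^{\xi_k}e^{-c_k\bar\xi_k}.
\]

\begin{theorem}\label{thm:power}
Suppose that for some admissible $\gamma>1$, no efficient algorithm recovers the communities of $SBM(n,\gamma\phi)$ along any infinite set of sizes. Then $\tau<1$, and $W_\ell$ converges in $L^2$ to an almost surely positive variable $W$. Every efficient test satisfies
\begin{align}
&E_\sP T-E_{\sC_\infty}T\to0,\label{eq:indist}\\
&E_\sP T\le x\,E_\sQ T+E(W-x)_++o(1)\quad\text{for every }x\ge0.\label{eq:power}
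\end{align}
\end{theorem}

By \eqref{eq:power}, an efficient test of asymptotic level $\alpha_0$ has asymptotic power at most $\inf_{x\ge0}\{x\alpha_0+E(W-x)_+\}$. This bound is sharp. The numbers of $(k+1)$-cycles are asymptotically independent Poisson variables, with means $\bar\xi_k$ under $\sQ$ and $(1+c_k)\bar\xi_k$ under $\sP$ \citep{mns15,banks}. The bound is the Neyman--Pearson power for these limits, and cycles of bounded length can be counted efficiently.

Letting $x\to\infty$ and $x\to0$ in \eqref{eq:power}, applied to $T$ and $1-T$ respectively, shows that $E_\sP T\to0$ if and only if $E_\sQ T\to0$. Hence, if two blockmodels with the same degree both satisfy the hypothesis of Theorem \ref{thm:power}, no efficient rule chooses consistently between them, whatever their numbers of communities.

\section{Discussion}\label{sec:discussion}
We have shown that detecting communities in a sparse blockmodel is computationally no easier than estimating them. At the level of thresholds, nothing is lost by using cross-validation to decide whether communities are present. Since the test is used only as a subroutine, the same conclusion holds for larger time budgets, up to polynomial factors.

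The results do not prove that either task is hard below the Kesten--Stigum threshold. They require a multiplier $\gamma>1$, so they do not compare the two tasks exactly at their common threshold. The polynomial in the running time has a large degree, and the construction is not proposed for practical use; for this reason we report no numerical experiments. Growing degrees, a growing number of communities and degree-corrected models remain open, as the constants in the backward step would have to be controlled in each case.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{Appendix}
Appendix \ref{app:tools} collects three standard facts, and Appendix \ref{app:proofs} proves the theorems.

\section{Relevant Results}\label{app:tools}

\begin{lemma}\label{lem:poisson}
Let $U$ be a random multiset whose multiplicities $U(u)$, for $u$ in a finite set, are independent Poisson variables with means $\nu(u)>0$. Let $F$ be a bounded function with values in a Euclidean space. Then
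\[
E[U(u)F(U)]=\nu(u)\,EF(U+u),\qquad \frac{\partial\, EF}{\partial\nu(u)}=E\,D_uF,\qquad \sum_u\nu(u)\,|E\,D_uF|^2\le E|F|^2 .
\]
\end{lemma}
\begin{proof}
The two identities follow from the Poisson mass function. The first gives $\nu(u)E\,D_uF=E[\{U(u)-\nu(u)\}F]$. The variables $U(u)-\nu(u)$ are orthogonal with variances $\nu(u)$, so the last claim is Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:poissonize}
Let $0<x_{uv}\le C/n$ for $u<v$. The product of the laws $\operatorname{Bernoulli}(1-e^{-x_{uv}})$ has density $O(1)$ with respect to the product of the laws $\operatorname{Bernoulli}(x_{uv})$. Their total variation distance is $O(n^{-1/2})$.
\end{lemma}
\begin{proof}
In one coordinate, the density is at most $e^{-x}/(1-x)=1+O(n^{-2})$, and the $\chi^2$ divergence is $O(x^3)=O(n^{-3})$. There are fewer than $n^2$ coordinates.
\end{proof}

\begin{lemma}{\citep[Corollary 1.11]{mos}}\label{lem:reverse}
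On a product of finite probability spaces, let $\mathcal T$ be the Markov operator that resamples each coordinate independently with probability $\epsilon\in(0,1)$. If $p'<p<1$ and $(1-p')(1-\epsilon)\le1-p$, then $\|\mathcal T\psi\|_{L^{p'}}\ge\|\psi\|_{L^p}$ for every positive $\psi$.
\end{lemma}

Take $p=-p'=\epsilon/2$ and $0<\psi\le1$. Then $E(\mathcal T\psi)^{-\epsilon/2}\le1/E\psi^{\epsilon/2}\le1/E\psi$, so Markov's inequality gives
\begin{equation}\label{eq:reverse}
P(\mathcal T\psi\le y)\le y^{\epsilon/2}/E\psi .
\end{equation}
By taking limits, this also holds for $0\le\psi\le1$.

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:cv}}
\paragraph{Fitting step.} The sampler succeeds with probability $n^{-O(1)}$. By Hoeffding's inequality, at least half of this probability comes from community sizes within $O(\sqrt{n\log n})$ of $n\pi$. Hence there is a vector of sizes $(n_a)$ in this window, conditionally on which the sampler succeeds with probability $p_n\ge n^{-O(1)}$.

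Condition on the training set, of size $N'$, and on its labels. With probability $1-o(1)$, its community sizes satisfy $N_a=N'\pi_a+O(\sqrt{n\log n})$. Call a set of $n$ training nodes \textsl{suitable} if its community sizes are $(n_a)$. With $p=n/N'$, which is bounded away from $0$ and $1$, the fraction of suitable sets is
\[
\frac{\prod_aP\{\operatorname{Bin}(N_a,p)=n_a\}}{P\{\operatorname{Bin}(N',p)=n\}}\ge n^{-O(1)} .
\]
The bound follows from Stirling's formula, since $n_a-pN_a=O(\sqrt{n\log n})$.

Fix a suitable set $S$. Let $\psi_S(A)$ be the conditional probability, given $A$, that a repetition using $S$ succeeds. The nodes are randomly ordered, so $E\psi_S=p_n$. Let $x_{uv}=d\{1+\gamma\phi(g_u,g_v)\}/N$. The passage from $A_{uv}$ to $A'_{uv}$ can be realized in two stages. First resample $A_{uv}$ from $\operatorname{Bernoulli}(x_{uv})$ with probability $\epsilon$, obtaining $\tilde A_{uv}$. Then output $1$ with probability
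\[
\frac{\alpha}{1-\epsilon}\tilde A_{uv}+\beta-\frac{\alpha\epsilon}{1-\epsilon}x_{uv}.
\]
This lies in $[0,1]$ for a small constant $\epsilon>0$ and large $N$, because $\alpha\to2/(1+\gamma)<1$ and $x_{uv}=O(\beta)$. Thus $\psi_S=\mathcal T\psi$ for some $\psi$ with values in $[0,1]$ and mean $p_n$.

By \eqref{eq:reverse}, $\psi_S>(p_n/n)^{2/\epsilon}$ with probability at least $1-1/n$. By Markov's inequality, with probability at least $1-2/n$ this holds for at least half of the suitable sets. Given such an $A$, the repetitions are independent and each succeeds with probability $n^{-O(1)}$. If $C$ is large, then with probability $1-o(1)$ some $\hat S_i$ has bias bounded away from zero.

\paragraph{Testing step.} Condition on the training nodes, their labels and the fitted sets. For fixed $i$, the counts $J_{iv}$ are independent and identically distributed over the test nodes, and their moments of every order are bounded. Put $y_b=(|\hat S_i\cap G_b|-\pi_b|\hat S_i|)/N$. Given $g_v=a$, the count has mean $d|\hat S_i|/N+d\gamma(\phi y)_a$. Its second factorial moment is the square of this mean plus $O(1/N)$.

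By Rosenthal's inequality, each of the two averages in the score is within $N^{-1/3}$ of its mean, except with probability smaller than any power of $N$. Since $\sum_a\pi_a(\phi y)_a=0$, a union bound gives, with probability $1-o(1)$ and for all $i\le R$,
\[
\operatorname{score}_i=d^2\gamma^2\sum_a\pi_a(\phi y)_a^2+O(N^{-1/3}).
\]
Under $\sQ$ the main term is zero. Under the blockmodel, $\sum_by_b=0$ and Assumption \ref{assump} show that it lies between two positive multiples of $\bias(\hat S_i)^2$. The largest score is then bounded away from zero, and so is the bias of the returned set. \qed

\subsection{Proof of Theorem \ref{thm:predict}}
In this subsection, $C$ denotes constants that depend only on the model, and $\bar C$ denotes constants that may also depend on $\ell_0$. Until $L$ is fixed in Lemma \ref{lem:contract}, they do not depend on $L$. All rules and probes are computed with the true anchor labels. For a $K\times K$ matrix $h$, define
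\[
|h|^2=\sum_{b,a}\pi_b\pi_a\,h[b,a]^2,\qquad (\Phi h)[b,c]=\sum_a\pi_a\phi(c,a)\,h[b,a].
\]
Then $|\Phi h|\le\lambda|h|$, and every entry of $h$ is at most $C|h|$ in absolute value. By induction from $h_0=M\phi$, each $h_t$ is centred in both indices:
\begin{equation}\label{eq:centred}
\sum_b\pi_b\,h_t(w,v)[b,a]=0,\qquad \sum_a\pi_a\,h_t(w,v)[b,a]=0 .
\end{equation}

\paragraph{Case 1: some probe is informative.} The weights satisfy $|\omega_a|\le C(C\mu)^r/r!\le C$. Hence $|h_t|\le C^{t+1}$, and the entries of all probes are bounded by $n^{C_1}$ for a constant $C_1$. Call $f$ \textsl{informative} if
\[
|\langle f,\ \I(g=b)-\pi_b\rangle|>\eta\|f\|\quad\text{for some }b .
\]
Suppose that the probe of some type is informative with probability more than $n^{-2C_1-20}$. The number of anchors is at most a sum of $2Lt_*$ independent geometric variables. For large $C_0$, it exceeds $C_0\log n$ with probability at most $n^{-2C_1-21}$. So \code{PROBE} computes an informative vector with probability $n^{-O(1)}$.

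Scale this vector so that $\|f\|=1$. Truncating its entries to $[-2/\eta,2/\eta]$ changes the inner product above by at most $\eta/2$. The truncated vector equals $\int_0^{2/\eta}\{\I(f>y)-\I(f<-y)\}\,dy$. Thus one of its level sets has bias at least $\eta^2/8$. There are at most $n+1$ level sets, so alternative (b) holds.

\paragraph{Case 2: no probe is informative.} From now on, assume that every type is informative with probability at most $n^{-2C_1-20}$. We prove alternative (a). If $\sum_b\pi_b\chi(b)=0$, then $\chi(g_x)=\sum_b\chi(b)\{\I(g_x=b)-\pi_b\}$. Therefore, for every probe $f$ and every such $\chi$ with $\max|\chi|\le C$,
\begin{equation}\label{eq:hard}
\big(E\langle f,\chi(g)\rangle^2\big)^{1/2}\le C\eta\,\big(E\|f\|^2\big)^{1/2}+Cn^{-10}.
\end{equation}

Fix a step $t<t_*$, and write $v=v_t$ and $V=V_{t+1}$. For the analysis we retain the multiplicities of the edges under $\sP_s$. Let $\cG$ be generated by the random inputs of $M$, the draws of the earlier steps, the node $v$, and the labels and multigraph on $V$. Let $U$ be the multiset of neighbours of $v$ in $V$.

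Suppose $v\in V_t\setminus\cA_t$; otherwise $F_w\equiv0$. The function $F_w$ is $\cG$-measurable, because it vanishes unless every anchor whose label it uses lies in $V$. Given $\cG$, the label $g_v$ has law $\pi$. Given also $g_v=a$, the multiplicities of $U$ are independent Poisson variables with means $\varrho_{a,1}(u)/n$.

Let $E_{a,\theta}$ denote expectation over a Poisson multiset with means $\varrho_{a,\theta}(u)/n$, with $\cG$ fixed. For independent uniform nodes $z_i\in[n]$ and bounded $\Psi$,
\begin{equation}\label{eq:series}
E_{a,\theta}\Psi=e^{-\langle\varrho_{a,\theta},1\rangle}\sum_{r\ge0}\frac1{r!}\,E_z\Big[\Psi(z_1,\dots,z_r)\prod_{i\le r}\varrho_{a,\theta}(z_i)\Big].
\end{equation}
Put $m_{a,\theta}(w,u)=E_{a,\theta}D_uF_w$. At $\theta=0$ this does not depend on $a$, and we denote it by $m_0(w,u)$. Define
\[
\Delta(w,u)=\max_a\sup_{\theta\in[0,1]}|m_{a,\theta}(w,u)-m_0(w,u)|,\qquad \bar h=E[h_{t+1}\mid\cG].
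\]

The first lemma shows that the backward step preserves the expected score of the true labels.

\begin{lemma}\label{lem:identity}
For all $w\in V$ and $b\in[K]$,
\begin{equation}\label{eq:identity}
E\big[F_w(U)[b,g_v]\ \big|\ \cG\big]=\frac1n\sum_{u\in V}\bar h(w,u)[b,g_u].
\end{equation}
Moreover, $|\bar h-\mu\Phi m_0|\le C\mu\Delta$ at every pair $(w,u)$.
\end{lemma}
\begin{proof}
In Algorithm \ref{algo:back}, averaging over $j$ and $z_{r+1},\dots,z_{r+j}$ produces the exponential factor in \eqref{eq:series}. Averaging over $r$ and $z_1,\dots,z_r$ produces the sum. Hence
\[
\bar h(w,u)[b,c]=\mu\sum_a\pi_a\phi(c,a)\int_0^1m_{a,\theta}(w,u)[b,a]\,d\theta ,
\]
which gives the second claim. Since $E_{a,0}$ does not depend on $a$, \eqref{eq:centred} implies $\sum_a\pi_aE_{a,0}F_w[b,a]=0$. The left side of \eqref{eq:identity} therefore equals $\sum_a\pi_a(E_{a,1}-E_{a,0})F_w[b,a]$. By Lemma \ref{lem:poisson},
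\begin{equation}\label{eq:derivative}
\frac{d}{d\theta}E_{a,\theta}\Psi=\frac\mu n\sum_{u\in V}\phi(a,g_u)\,E_{a,\theta}D_u\Psi .
\end{equation}
Integrating this with $\Psi=F_w[b,a]$ proves \eqref{eq:identity}.
\end{proof}

The second lemma shows that the step shrinks the norm. Here the condition $\tau<1$ is essential.

\begin{lemma}\label{lem:contract}
We have $\mu\|\Delta\|_2\le C\eta\|h_t\|_2+Cn^{-10}$. If $L$ is a large enough constant and $\eta$ is small enough, then
\[
\|h_t\|_2\le Cq^t\|M\|_2+Cn^{-10}\qquad\text{for all }t\le t_* .
\]
\end{lemma}
\begin{proof}
Let $\sigma_r^2=E|F_w(z_1,\dots,z_r)|^2$, where $w$ and the $z_i$ are uniform on $[n]$ and the expectation is also over $\cG$. For uniform $w$, we have $E|F_w(U)|^2\le\|h_t\|_2^2$. On $V$, we have $\mu/C\le\varrho_{a,1}\le C\mu$. Keeping a single term of \eqref{eq:series} thus gives
\begin{equation}\label{eq:sigma}
\mu^{r/2}\sigma_r\le C^{r+1}\sqrt{r!}\;\|h_t\|_2 .
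\end{equation}

Apply \eqref{eq:derivative} with $\Psi=D_uF_w$, and then apply \eqref{eq:series}. This yields
\[
\Delta(w,u)\le\mu\sum_a\sum_{r\ge0}\frac{(C\mu)^r}{r!}\,E_z\Big|\frac1n\sum_{x\in V}\phi(a,g_x)\,D_xD_uF_w(z_1,\dots,z_r)\Big| .
\]
For $r\le n$, each entry of the inner average is the inner product of a probe (P1) with $\phi(a,g)$. The terms with $r>n$ sum to at most $n^{-10}$ for large $n$. By Minkowski's inequality and \eqref{eq:hard},
\[
\mu\|\Delta\|_2\le C\eta\sum_{r\ge0}\frac{C^r\mu^{r+2}}{r!}(\sigma_r+2\sigma_{r+1}+\sigma_{r+2})+Cn^{-10}.
\]
Now use \eqref{eq:sigma}, $\mu\le d$ and $\sum_rC^r\sqrt{(r+2)!}/r!<\infty$ to obtain the first claim.

Next, apply the inequality of Lemma \ref{lem:poisson} for each $a$ and average over $a$:
\[
\sum_{u\in V}\sum_a\frac{\pi_a\varrho_{a,1}(u)}{n}\,|m_{a,1}(w,u)|^2\le E\big[|F_w(U)|^2\mid\cG\big].
\]
For every $u\in V$, we have $\sum_a\pi_a\varrho_{a,1}(u)=\mu$. Minkowski's inequality therefore gives $\sqrt\mu\,\|m_0\|_2\le\|h_t\|_2+\sqrt\mu\,\|\Delta\|_2$. Since $\mu\lambda^2\le\tau$, Lemma \ref{lem:identity} implies
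\[
\|\bar h\|_2\le\mu\lambda\|m_0\|_2+C\mu\|\Delta\|_2\le(\sqrt\tau+C\eta)\|h_t\|_2+Cn^{-10}.
\]

It remains to bound the sampling error. The bound on $\omega_a$ and \eqref{eq:sigma} give
\[
\|\hat h\|_2^2\le C\sum_{r\ge0}\frac{C^r\mu^{2r+2}}{(r!)^2}(\sigma_r^2+\sigma_{r+1}^2)\le C\|h_t\|_2^2 .
\]
The $L$ copies are independent given $\cG$, so $\|h_{t+1}-\bar h\|_2\le CL^{-1/2}\|h_t\|_2$. Altogether,
\[
\|h_{t+1}\|_2\le\big(\sqrt\tau+C\eta+CL^{-1/2}\big)\|h_t\|_2+Cn^{-10}.
\]
Fix $L$, and restrict $\eta$, so that $CL^{-1/2}$ and $C\eta$ are at most $(1-\sqrt\tau)/4$. The factor is then at most $q$, and iteration proves the lemma.
\end{proof}

We now follow the expected score through the steps. Define
\[
X_t=E\,\frac1{n^2}\sum_{w\ne u}h_t(w,u)[g_w,g_u],\qquad X_t^{\rm diag}=E\,\frac1{n^2}\sum_{w}h_t(w,w)[g_w,g_w].
\]
By the Cauchy--Schwarz inequality, $|X_t|\le C\|h_t\|_2$ and $|X^{\rm diag}_t|\le C\|h_t\|_2/\sqrt n$.

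\begin{lemma}\label{lem:payoff}
For $t<t_*$, we have $X_t=X_{t+1}+X_{t+1}^{\rm diag}+e_t$, where $|e_t|\le C\sqrt{t/n}\,(\eta\|h_t\|_2+n^{-10})$.
\end{lemma}
\begin{proof}
Since $v$ is uniform, $X_t=E\,n^{-1}\sum_{w\ne v}h_t(w,v)[g_w,g_v]$. By \eqref{eq:identity} with $b=g_w$, the event $v\notin\cA_t$ contributes exactly $X_{t+1}+X_{t+1}^{\rm diag}$. The event $v\in\cA_t$ has probability at most $2Lt/n$. For every $a$, \eqref{eq:centred} gives
\[
\frac1n\sum_{w\ne v}h_t(w,v)[g_w,a]=\sum_b\langle f_{b,a},\ \I(g=b)-\pi_b\rangle ,
\]
where $f_{b,a}$ is a probe (P2). The bound on $e_t$ follows from \eqref{eq:hard} and the Cauchy--Schwarz inequality.
\end{proof}

Sum Lemma \ref{lem:payoff} over $\ell_0\le t<t_*$, and use Lemma \ref{lem:contract} and $q^{t_*}\le1/n$. We obtain
\begin{equation}\label{eq:tail}
|X_{\ell_0}|\le C\big(q^{\ell_0}+\eta+n^{-1/2}\big)\frac{\|M\|_2}{\sqrt n}+Cn^{-10}\log n .
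\end{equation}

The first $\ell_0$ diagonal terms are not negligible. We show that they come from short paths. Let $Y_k^t(w,u)$ be the number of self-avoiding paths of length $k$ from $w$ to $u$ in the multigraph on $V_t$, with $Y_0^t(w,u)=\I(w=u)$. Put $\bar Y_w=\sum_{k\le\ell_0}\sum_uY_k^0(w,u)$. Let $\mathcal B_w$ be the event that two distinct paths of length at most $\ell_0$ from $w$ have the same endpoint. Then
\begin{equation}\label{eq:paths}
E\bar Y_w^4\le\bar C,\qquad P(\mathcal B_w)\le\bar C/n .
\end{equation}
Indeed, a union of paths from $w$ is connected. If it has $i$ nodes other than $w$ and $j$ edges, then $j\ge i$, and its expected number of copies is at most $\bar Cn^{i-j}$. For the two paths in $\mathcal B_w$, we have $j\ge i+1$. It follows from \eqref{eq:paths} that $\|Y_k^t\|_2\le\bar C/\sqrt n$ for $k\le\ell_0$.

For $t\le\ell_0$, define
\[
X_t^{\rm loc}=E\,\frac1{n^2}\sum_{w\ne u}\ \sum_{k=1}^{\ell_0-t}Y_k^t(w,u)\,\big(\Phi^kh_t(w,u)\big)[g_w,g_w].
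\]
In particular, $X_{\ell_0}^{\rm loc}=0$.

\begin{lemma}\label{lem:local}
For $t<\ell_0$, we have $X_t^{\rm loc}=X_{t+1}^{\rm loc}+X_{t+1}^{\rm diag}+e_t'$, where
\[
|e_t'|\le\bar C(\eta+n^{-1/2})\|h_t\|_2/\sqrt n+\bar Cn^{-10}.
\]
\end{lemma}
\begin{proof}
Again replace the average over the second node by the uniform node $v$. The anchors are independent of the network, so $E[\I(v\in\cA_t)\,n^{-1}\bar Y_v^2]\le\bar C/n^2$. The event $v\in\cA_t$ therefore contributes at most $\bar C\|h_t\|_2/n$.

For $v\in V_t\setminus\cA_t$, we have $Y_k^t(w,v)=\sum_{u\in V}U(u)\,Y_{k-1}^{t+1}(w,u)$, and $Y^{t+1}_{k-1}$ is $\cG$-measurable. By the first identity of Lemma \ref{lem:poisson},
\[
E\big[Y_k^t(w,v)\,\Phi^kF_w(U)\mid\cG\big]=\frac1n\sum_{u\in V}Y_{k-1}^{t+1}(w,u)\sum_a\pi_a\varrho_{a,1}(u)\,\Phi^k\big\{m_{a,1}(w,u)+E_{a,1}F_w\big\}.
\]
The terms with $E_{a,1}F_w$ are bounded by $Cn^{-1}\bar Y_w\,E[|F_w(U)|^2\mid\cG]^{1/2}$. After averaging over $w$ and $\cG$, they contribute at most $\bar C\|h_t\|_2/n$.

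For the other terms, $\sum_a\pi_a\varrho_{a,1}(u)=\mu$ and Lemma \ref{lem:identity} give
\[
\Big|\sum_a\pi_a\varrho_{a,1}(u)\,\Phi^km_{a,1}(w,u)-\Phi^{k-1}\bar h(w,u)\Big|\le\bar C\mu\Delta(w,u).
\]
Making this replacement costs at most $\bar C\mu\|\Delta\|_2/\sqrt n$, which Lemma \ref{lem:contract} bounds as required. Finally, take the entry $[g_w,g_w]$. The term $k=1$ is $X_{t+1}^{\rm diag}$, and the terms $k\ge2$ sum to $X_{t+1}^{\rm loc}$.
\end{proof}

The diagonal terms in Lemmas \ref{lem:payoff} and \ref{lem:local} are the same. Subtracting the two recursions, summing over $t<\ell_0$ and using \eqref{eq:tail}, we get
\begin{equation}\label{eq:compare}
|X_0-X_0^{\rm loc}|\le\big(Cq^{\ell_0}+\bar C\eta+\bar Cn^{-1/2}\big)\frac{\|M\|_2}{\sqrt n}+\bar Cn^{-10}\log n .
\end{equation}
Here $X_0=E\,n^{-2}\sum_{w\ne u}M(w,u)\phi(g_w,g_u)$, and
\[
X_0^{\rm loc}=E\,\frac1{n^2}\sum_{w\ne u}M(w,u)\sum_{k=1}^{\ell_0}Y_k^0(w,u)\,\chi_k(g_w),
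\]
where $\chi_k(b)=(\Phi^k\phi)[b,b]$ satisfies $\sum_b\pi_b\chi_k(b)=c_k$. Three replacements turn the inner sum into $c^\ell(w,u)$.

First, replace $Y_k^0(w,u)$ by $\I\{\dist(w,u)=k\}$. These agree outside $\mathcal B_w$. By \eqref{eq:paths}, the cost is at most
\[
\bar C\|M\|_2\big(n^{-1}E[\bar Y_w^2\,\I(\mathcal B_w)]\big)^{1/2}\le\bar Cn^{-3/4}\|M\|_2 .
\]

Second, replace $\chi_k(g_w)$ by $c_k$. The nodes $w$ with at most $1/\eta$ nodes within distance $\ell_0$ contribute $E\langle f,\chi_k(g)-c_k\rangle$ to the difference, where $f$ is a probe (P3). Since $E\|f\|^2\le\|M\|_2^2/(\eta n)$, inequality \eqref{eq:hard} bounds this by $\bar C\sqrt{\eta/n}\,\|M\|_2+\bar Cn^{-10}$. The other nodes contribute at most
\[
\bar C\|M\|_2\big(n^{-1}E[\bar Y_w\,\I(\bar Y_w>1/\eta)]\big)^{1/2}\le\bar C\sqrt{\eta/n}\,\|M\|_2 .
\]

Third, replace the resulting $c^{\ell_0}$ by $c^\ell$. Averaging over the labels along a path gives $EY_k^0(w,u)\le d^k/n$ for every $k\ge1$. Hence $\|c^\ell-c^{\ell_0}\|_2^2\le n^{-1}\sum_{k>\ell_0}d^kc_k^2\le C\tau^{\ell_0}/n$.

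Together with \eqref{eq:compare}, these bounds show that for large $n$ the left side of \eqref{eq:main} is at most
\[
\big(Cq^{\ell_0}+\bar C\sqrt\eta+\bar Cn^{-1/4}\big)\frac{\|M\|_2}{\sqrt n}+n^{-9}.
\]
Choose $\ell_0$, then $\eta$, and then $n_0$, so that the factor in parentheses is at most $\delta$. \qed

\subsection{Proof of Theorem \ref{thm:test}}
Apply Theorem \ref{thm:predict} with a constant $\delta'\in(0,1)$ to be chosen. Call a time $s$ \textsl{bad} if \eqref{eq:main} fails for $M_{s,1}$ or $M_{s,2}$. We claim that if the bad times have Lebesgue measure at most $n^{-2}$, then
\begin{equation}\label{eq:claim}
|E_\sP T-E_{\sC_\ell}T|\le C\delta'+o(1),
\end{equation}
where $C$ depends only on the model.

Write $D_{wv}Z(A)=Z(A+wv)-Z(A)$. The backward equation of the closure process is
\[
\partial_sZ_s=-\frac d{2n}\sum_{w\ne v}\{1+c^\ell(w,v)\}\,D_{wv}Z_s .
\]
Let $A_s$ be the blockmodel grown up to time $s$. With all functions evaluated at $A_s$, define
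\[
\Gamma_i(s)=\frac1n\sum_{w\ne v}E\big[D_{wv}(Z_s^i)\{\phi(g_w,g_v)-c^\ell(w,v)\}\big],\qquad \mathcal E(s)=\frac1n\sum_{w\ne v}E(D_{wv}Z_s)^2 .
\]
The backward equation and the identity $D(Z^2)=2Z\,DZ+(DZ)^2$ give
\begin{equation}\label{eq:ode}
\frac{\partial}{\partial s}EZ_s(A_s)=\frac d2\Gamma_1(s),\qquad \frac{\partial}{\partial s}EZ_s(A_s)^2\ge\frac d2\Gamma_2(s)+\frac d2\min(1+\phi)\,\mathcal E(s).
\end{equation}

For every network, the predictor $M_{s,i}$ in \eqref{eq:predictors} differs from $D_{wv}(Z_s^i)$ by $O(n^{-3})$ in root mean square. Also, $|D(Z^2)|\le2|DZ|$. Multiplying \eqref{eq:main} by $n$ therefore gives $|\Gamma_i(s)|\le2\delta'\sqrt{\mathcal E(s)}+o(1)$, uniformly over the times that are not bad. At all times, $|\Gamma_i(s)|\le Cn$. With $\bar{\mathcal E}=\int_0^1\mathcal E(s)\,ds$, it follows that
\[
\int_0^1|\Gamma_i(s)|\,ds\le2\delta'\,\bar{\mathcal E}^{1/2}+o(1),\qquad i=1,2 .
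\]
Since $0\le Z_s\le1$, integrating the second relation in \eqref{eq:ode} gives $\bar{\mathcal E}\le C(1+\bar{\mathcal E}^{1/2})$, and hence $\bar{\mathcal E}\le C$. Integrating the first gives $|EZ_1(A_1)-Z_0(A_0)|\le C\delta'+o(1)$. Here $Z_0(A_0)=E_{\sC_\ell}T$, and $EZ_1(A_1)=E_\sP T+o(1)$ by Lemma \ref{lem:poissonize}. This proves \eqref{eq:claim}.

Choose $\delta'$ with $C\delta'\le\delta/2$. For large $n\in\cI$, the bad times must then have measure more than $n^{-2}$. So, with probability at least $n^{-2}/2$, the sampler built from $T$ draws a pair $(s,i)$ for which alternative (b) of Theorem \ref{thm:predict} holds. By Lemma \ref{lem:poissonize}, $\sP_s$ has bounded density with respect to the law of the thinned input. The sampler therefore returns a set of bias at least $\eta^2/8$ with probability $n^{-O(1)}$. \qed

\subsection{Proofs of Theorems \ref{thm:complete} and \ref{thm:power}}
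\begin{lemma}\label{lem:closure}
For finite $\ell$, every $x\ge0$ and every sequence of tests,
\[
E_{\sC_\ell}T\le x\,E_\sQ T+E(W_\ell-x)_++o(1).
\]
\end{lemma}
\begin{proof}
Compare the closure process with the process in which every missing edge arrives at rate $d/n$. By Lemma \ref{lem:poissonize}, the final law of the latter is within $o(1)$ of $\sQ$. The likelihood ratio of the trajectories is
\[
\mathcal L=\prod_{k=2}^\ell(1+c_k)^{I_k}\exp\Big\{-\frac{d\,c_k}{n}\int_0^1H_k(s)\,ds\Big\},
\]
where $I_k$ counts the edges inserted between nodes at distance $k$, and $H_k(s)$ counts the unordered pairs at distance $k$ at time $s$.

We use standard subgraph counts for the reference process \citep{bollobas}. We have $H_k(s)/n\to(sd)^k/2$ in $L^1$, and $EH_k(s)/n\le d^k$. The final numbers of $(k+1)$-cycles converge jointly to the $\xi_k$. With probability $1-o(1)$, no two cycles of length at most $\ell+1$ share a node. On that event, the edges counted by $I_k$ are exactly the last edges of the $(k+1)$-cycles.

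Thus $\mathcal L$ converges in law to $W_\ell$. Both are nonnegative with mean one, so $\mathcal L$ is uniformly integrable. The lemma follows from $T\mathcal L\le xT+(\mathcal L-x)_+$.
\end{proof}

We also use the theorem of \citet{abbesandon}: if $d\lambda^2>1$, then an efficient algorithm recovers the communities.

\paragraph{Proof of Theorem \ref{thm:complete}.} A recovery algorithm is itself a sampler, so in that case Theorem \ref{thm:cv} applies directly.

Suppose that $T$ is an efficient consistent test and $\tau<1$. Take $\ell=\ell_0$ from Theorem \ref{thm:test} with $\delta=1/2$. Letting $n\to\infty$ and then $x\to\infty$ in Lemma \ref{lem:closure} gives $E_{\sC_\ell}T\to0$, while $E_\sP T\to1$. Theorem \ref{thm:test} provides a sampler for all large $n$, and Theorem \ref{thm:cv} applies.

If $\tau\ge1$, choose $\gamma_1\in(1,\gamma)$. The model with matrix $\gamma_1\phi$ satisfies Assumption \ref{assump} and lies above the Kesten--Stigum threshold, so the algorithm of Abbe and Sandon is a sampler for it. Apply Theorem \ref{thm:cv} with the multiplier $\gamma/\gamma_1$. \qed

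\paragraph{Proof of Theorem \ref{thm:power}.} By the theorem of Abbe and Sandon, $\gamma^2\tau\le1$, so $\tau<1$. The martingale $W_\ell$ has mean one and second moment $\exp(\sum_{k=2}^{\ell}c_k^2\bar\xi_k)$, which is bounded. It therefore converges almost surely and in $L^2$. The event $\{W=0\}$ is a tail event and $EW=1$, so $W>0$ almost surely.

By Theorem \ref{thm:cv} and the hypothesis, there is no sampler for $SBM(n,\phi)$ along any infinite set of sizes. Theorem \ref{thm:test} then gives
\[
\limsup_n|E_\sP T-E_{\sC_\ell}T|\le\delta\qquad\text{for all }\delta>0\text{ and }\ell_0(\delta)\le\ell\le\infty .
\]
Taking $\ell=\infty$ and $\delta\to0$ proves \eqref{eq:indist}. For \eqref{eq:power}, combine this bound with Lemma \ref{lem:closure} for finite $\ell$, let $\ell\to\infty$, and then let $\delta\to0$. \qed

\end{document}
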